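# On a short proof of the existence of a consistent root in likelihood-based nonparametric smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Chaudhuri and Dewanji (1995) that, under Cramér-type conditions and for a continuous parameter function, the weighted likelihood equation has a consistent root which is a local maximizer. It rests on one application of Markov's inequality to square roots of likelihood ratios. Their asymptotic normality theorem is also recovered, without a third derivative or a $(2+\rho)$th moment of the score. The moment bound on the envelope of the second derivative is taken to hold uniformly over nearby parameter values, as the original proof tacitly requires. An example shows that the consistency theorem is false if this bound is read only pointwise.

*Keywords:* Consistency; Fisher information; Generalized regression model; Hellinger distance; Weighted maximum likelihood

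## 1. Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent, and suppose that, given $X_i$, the response $Y_i$ has density or mass function $f\{y\mid\theta(X_i)\}$. The one-parameter family $f$ is specified, and the real function $\theta$ is to be estimated. Gaussian, logistic and Poisson regression are of this kind. A natural estimate of $\theta(x)$ maximizes a likelihood in which the observations are weighted by their closeness to $x$ (see Tibshirani and Hastie, 1987; Staniswalis, 1989). Chaudhuri and Dewanji (1995) studied this estimate for general weights. Their main result, Theorem 3.1, gives a consistent root of the weighted likelihood equation, and their Theorem 3.2 gives a normal limit for the stochastic part of its error.

Two kinds of consistency proof are in common use. The first, which goes back to Cramér (1946), expands the score. Chaudhuri and Dewanji follow it and arrive at five sums, each needing its own argument. The second compares values of the likelihood, as in Wald (1949) or Lehmann and Casella (1998, Section 6.3). For weighted or non-identically distributed observations, see Hu (1997), Wang et al. (2004), Bücher et al. (2025) and Vidagbandji et al. (2026). In the present problem, the second kind calls for a law of large numbers for an array of log-likelihood ratios, convergence of their means, local identifiability, and a passage from fixed to shrinking neighborhoods.

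This note gives a comparison argument that avoids those steps. Each observation is measured against its own true density. The square root of the resulting likelihood ratio has second moment exactly one, and its mean is given by a Hellinger distance. Markov's inequality then places a local maximum in an explicit shrinking interval.

One hypothesis needs care. Chaudhuri and Dewanji state their envelope moments under one parameter value at a time, but apply them to responses drawn at many neighboring values. We make the required uniformity explicit in (3.2), and show in Section 3.2 that the theorem fails if it is omitted. That section plays no part in the proofs of the main results.

## 2. Estimation based on weighted likelihood

Let the domain of $\theta$ be a subset of $R^d$, and let $J$ be an open interval containing its range. The densities $f(\cdot\mid t)$, $t\in J$, are taken with respect to a measure $\nu$ and are positive on a common support. Write $g=\log f$, use primes for derivatives in $t$, and let $E_t$ denote expectation when $Y$ has density $f(\cdot\mid t)$.

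Fix a point $x$. The weights $w_i=W_{n,i}(x)$ are nonnegative, sum to one, and depend only on $X_1,\dots,X_n$. Sums and maxima over $i$ are restricted to the indices with $w_i>0$. Put
$$t_0=\theta(x),\qquad t_i=\theta(X_i),\qquad L_n(t)=\sum_i w_i\,g(Y_i\mid t).$$
The weighted likelihood is $\exp L_n$, and the estimating equation is
$$L_n'(t)=\sum_i w_i\,g'(Y_i\mid t)=0. \tag{2.1}$$

The maximizer in the theorem of Chaudhuri and Dewanji is a local one: their proof finds a change of sign of $L_n'$ near $t_0$, and they allow $L_n$ to have several maxima. The same is true here. When $L_n$ is concave, the maximizer is global.

## 3. Asymptotic analysis

We first list the conditions on the model. For each $y$ in the support, let $g(y\mid t)$ be twice continuously differentiable on $J$, with
$$E_t\,g'(Y\mid t)=0,\qquad E_t\{g'(Y\mid t)^2\}=-E_t\,g''(Y\mid t)=I(t), \tag{3.1}$$
where $I$ is finite, positive and continuous. The envelope condition asks for an interval $N=[t_0-\delta,t_0+\delta]\subset J$, with $\delta>0$, and a function $K$ such that
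$$|g''(y\mid u)|\le K(y)\quad(u\in N),\qquad \sup_{s\in N}E_s\{K(Y)^m\}<\infty. \tag{3.2}$$

With $m=2$, this is the condition of Chaudhuri and Dewanji on their envelope $K_1$, read uniformly near $t_0$. Their proof relies on uniformity when it treats weighted averages of $|g''(Y_i\mid\cdot)|$ as bounded in probability. Consistency will need only $m=1$, and their conditions on $g'''$ will not be used.

Uniformity costs nothing in the standard examples. In a smoothly parametrized regular exponential family with sufficient statistic $T$, take $K$ to be a multiple of $1+|T|$. In a location family, the pointwise condition gives (3.2) by translation, with $K=\max_{u\in N}|g''(\cdot\mid u)|$, once $\delta$ is divided by three.

The conditions on the weights are the original ones. For some positive $\delta_n$ tending to zero in probability,
$$q_n=\Big(\sum_i w_i^2\Big)^{1/2}\to0\ \text{ in probability},\qquad \Pr\Big(\max_i|X_i-x|\le\delta_n\Big)\to1. \tag{3.3}$$
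If $\theta$ is continuous at $x$, it follows that
$$\Delta_n=\max_i|t_i-t_0|\qquad\text{and}\qquad \varepsilon_n=(q_n+\Delta_n)^{1/3}$$
both tend to zero in probability.

### 3.1. Main results on $\hat\theta_n$

Denote the squared Hellinger distance by
$$H(s,t)=\int\Big\{\sqrt{f(y\mid s)}-\sqrt{f(y\mid t)}\Big\}^2d\nu=2-2\int\sqrt{f(y\mid s)f(y\mid t)}\,d\nu .$$

**Theorem 3.1.** *Assume (3.1), (3.2) with $m=1$, and (3.3), and let $\theta$ be continuous at $x$. Then, with probability tending to one, (2.1) has a root $\hat\theta_n(x)$ that is a local maximizer of the weighted likelihood and satisfies $|\hat\theta_n(x)-\theta(x)|<\varepsilon_n$. In particular, this root is consistent.*

**Proof.** The function $\sqrt f$ has the continuous derivative $g'\sqrt f/2$. By Fatou's lemma, $\liminf H(s,t)/(s-t)^2\ge I(t_0)/4$ as distinct $s,t$ tend to $t_0$. Also, for $s\in N$, Taylor's formula at $s$ bounds $|g(y\mid s)-g(y\mid t_0)|$ by $|s-t_0|\{|g'(y\mid s)|+\delta K(y)\}$, and $E_s|g'(Y\mid s)|\le I(s)^{1/2}$. Hence, after shrinking $\delta$, we have $\delta\le1/2$ and constants $c>0$, $C\ge2$ with
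$$H(s,t)\ge c(s-t)^2,\qquad E_s|g(Y\mid s)-g(Y\mid t_0)|\le C|s-t_0|\qquad(s,t\in N). \tag{3.4}$$

Condition on the $X_i$'s, and suppose that $\varepsilon_n\le\delta$. Let $t$ be either of the points $t_0\pm\varepsilon_n$. Since $\Delta_n\le\varepsilon_n^3\le\varepsilon_n/2$, every $t_i$ lies in $N$ at distance at least $\varepsilon_n/2$ from $t$. The variables
$$R_i=\{f(Y_i\mid t)/f(Y_i\mid t_i)\}^{1/2}$$
are independent, with $ER_i^2=1$ and $2(1-ER_i)=H(t_i,t)\ge c\varepsilon_n^2/4$. Put $D_i=g(Y_i\mid t_i)-g(Y_i\mid t_0)$. As $\log R_i\le R_i-1$,
$$L_n(t)-L_n(t_0)=\sum_iw_i(2\log R_i+D_i)\le-\frac{c\varepsilon_n^2}{4}+\Big\{2\sum_iw_i(R_i-ER_i)+\sum_iw_iD_i\Big\}.$$
The first term in braces has mean zero and variance at most $4q_n^2$. By (3.4), the whole expression in braces therefore has mean absolute value at most $2q_n+C\Delta_n\le C\varepsilon_n^3$. Markov's inequality gives
$$\Pr\{L_n(t)\ge L_n(t_0)\mid X_1,\dots,X_n\}\le(4C/c)\,\varepsilon_n .$$

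Since $\varepsilon_n\to0$ in probability, bounded convergence shows that, with probability tending to one, $L_n(t_0)$ exceeds both $L_n(t_0-\varepsilon_n)$ and $L_n(t_0+\varepsilon_n)$. The smallest maximizer of $L_n$ on $[t_0-\varepsilon_n,t_0+\varepsilon_n]$ is then an interior point, and it is the required root. □

Now let $\hat\theta_n(x)$ be any consistent root of (2.1). The mean value theorem gives points $\eta_i$ between $t_i$ and $\hat\theta_n(x)$ such that
$$g'\{Y_i\mid\hat\theta_n(x)\}=g'(Y_i\mid t_i)+\{\hat\theta_n(x)-t_i\}\,g''(Y_i\mid\eta_i).$$
Put $S_n=\sum_iw_i\,g'(Y_i\mid t_i)$ and $A_n=\sum_iw_i\,g''(Y_i\mid\eta_i)$. When $A_n\ne0$, summing with weights $w_i$ gives the decomposition of Chaudhuri and Dewanji, $\hat\theta_n(x)-\theta(x)=B_n(x)+V_n(x)$, where
$$B_n(x)=A_n^{-1}\sum_iw_i(t_i-t_0)\,g''(Y_i\mid\eta_i),\qquad V_n(x)=-S_n/A_n .$$
Their treatment of $V_n(x)$ borrows from their consistency proof, so we supply a separate argument.

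**Theorem 3.2.** *Assume the conditions of Theorem 3.1, with $m=2$ in (3.2), and suppose that $\max_iw_i/q_n\to0$ in probability. Put $\sigma_n(x)=q_nI(t_0)^{-1/2}$. Then, for any consistent root, $V_n(x)/\sigma_n(x)$ converges in distribution to $N(0,1)$.*

**Proof.** By Slutsky's theorem, it suffices to prove the following two facts.

(a) *$A_n\to-I(t_0)$ in probability.* For $0<r\le\delta$, let $h(y)$ be either the maximum or the minimum of $g''(y\mid u)$ over $|u-t_0|\le r$. Since $|h|\le K$, the Cauchy–Schwarz inequality gives
$$|E_sh-E_{t_0}h|\le2H(s,t_0)^{1/2}\sup_{u\in N}(E_uK^2)^{1/2}\qquad(s\in N).$$
This tends to zero as $s\to t_0$, by Fatou's lemma in the second expression for $H$. Thus $\sum_iw_ih(Y_i)$ has conditional mean tending to $E_{t_0}h$, and conditional variance $O(q_n^2)$ when $\Delta_n\le\delta$. It therefore converges in probability to $E_{t_0}h$.

With probability tending to one, every $\eta_i$ is within $r$ of $t_0$, so that $A_n$ lies between the two sums just considered. As $r\downarrow0$, both limits approach $E_{t_0}g''(Y\mid t_0)=-I(t_0)$ by dominated convergence.

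(b) *$S_n/q_n\to N\{0,I(t_0)\}$ in distribution.* By passing to subsequences and conditioning on the $X_i$'s, we may treat the $w_i$ and $t_i$ as nonrandom, with $\Delta_n\to0$ and $\max_iw_i/q_n\to0$. The summands of $S_n/q_n$ are independent and centered, with total variance $\sum_i(w_i/q_n)^2I(t_i)\to I(t_0)$. Put
$$\tau(s,M)=I(s)-E_s\big[g'(Y\mid s)^2\,1\{|g'(Y\mid s)|\le M\}\big]\ge0.$$
Fatou's lemma and the continuity of $I$ give $\tau(s,M)\to0$ as $s\to t_0$ and $M\to\infty$ jointly. The Lindeberg sum at level $\lambda>0$ is at most $\max_i\tau(t_i,\lambda q_n/\max_jw_j)$, which tends to zero. Lindeberg's central limit theorem completes the proof. □

Under these conditions $B_n(x)\to0$ in probability as well, since $|B_n(x)|\le\Delta_n\sum_iw_iK(Y_i)/|A_n|$ with probability tending to one.

The ingredients of these proofs are classical. Comparing the likelihood at the center and at the ends of an interval is the device used in Lehmann and Casella (1998, Section 6.3). Square roots of likelihood ratios and quadratic lower bounds for $H$ are basic tools of Ibragimov and Has'minskii (1981); see also van de Geer (1993). The inequality $\log u\le2(\sqrt u-1)$ serves the same end in van der Vaart (1998, Lemma 5.35), and the use of continuous information in (b) is modeled on Lemma 7.6 of that book. The outline of the proof of Theorem 3.2 is that of Chaudhuri and Dewanji. The saving in Theorem 3.1 comes from forming the $i$th ratio at $t_i$, which makes its variance bound automatic, and from choosing the radius $\varepsilon_n$ in advance.

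### 3.2. The envelope condition: a counterexample

It remains to show that the bound in (3.2) cannot be replaced by finiteness of each expectation separately.

**Theorem 3.3.** *There is a family $f(y\mid t)$ on the integers, with $J=(-2,2)$, that has the following properties.*

*(i) The function $g$ is three times continuously differentiable in $t$, and (3.1) holds.*

*(ii) One function $K$ bounds $|g'|$, $|g''|$ and $|g'''|$ throughout $J$, and $E_t\{K(Y)^2\}<\infty$ for every $t\in J$.*

*(iii) For $\theta(x)=x$ on $[-3/2,3/2]$, there are a fixed design and weights satisfying (3.3) such that, at $x=0$, $L_n$ attains its maximum with probability tending to one, but all roots of (2.1) tend in probability to $1\ne\theta(0)$.*

**Proof.** Let $\psi(u)=(u-1)\{(u-1)^4+(u+1)^4\}^{-1/4}$. This function and each of its derivatives are bounded, and $\psi(u)^4+\psi(-u)^4=1$. For integers $y$ and $|t|\le2$, define
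$$v_y(t)=4^{|y|}\{1+(t-1)^2\}^{1/4}\psi(yt),\qquad p_y(t)=2^{-7|y|}e^{-v_y(t)^4},\qquad f(y\mid t)=\frac{p_y(t)}{Z(t)},$$
where $Z=\sum_yp_y$. With $\ell_y=\log p_y$, we have
$$\ell_k'(t)+\ell_{-k}'(t)=2^{8k+1}(1-t)\qquad(k\ge0). \tag{3.5}$$
Below, $C$ denotes constants free of $y$, $t$ and $k$.

(i) For $0\le j\le3$ we have $|v_y^{(j)}|\le C(1+|y|)^j4^{|y|}$. The derivatives of $e^{-v^4}$ are bounded, as is $v^6e^{-v^4}$. The chain rule therefore gives
$$|p_y^{(j)}|+(p_y')^2/p_y\le C(1+|y|)^32^{-|y|}.$$
Thus $Z$ is positive and three times continuously differentiable on $[-2,2]$, and $I$ is finite and continuous. Termwise differentiation of $\sum_yf(y\mid t)=1$ yields the identities in (3.1). Finally, $I(t)>0$ because $\ell_y'(t)$ is not constant in $y$. For $t\ne1$ this follows from (3.5), and for $t=1$ from $\ell_0'(1)=0\ne\ell_2'(1)$.

(ii) The first three derivatives of $\ell_y$ and of $g(y\mid\cdot)$ are bounded by $K(y)=C2^{9|y|}$. For each fixed $t$, $\psi(yt)^4\to1/2$ as $|y|\to\infty$. Hence $f(y\mid t)\le C\exp(-2^{8|y|}/4)$ for large $|y|$, and $E_tK^2<\infty$.

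(iii) For $k\ge1$, form a block of $n_k$ observations at each of the design points $\pm1/k$. Put $Z_k=Z(1/k)+Z(-1/k)$, and give each observation at $\pm1/k$ the weight $Z(\pm1/k)/(n_kZ_k)$. The weighted empirical mass function $\hat\mu_k$ of the block has mean
$$\mu_k(y)=\{p_y(1/k)+p_y(-1/k)\}/Z_k .$$
The expected weighted score is therefore
$$G_k(t)=Z_k^{-1}\sum_{z=\pm k}\sum_yp_y(1/z)\,\ell_y'(t)-Z'(t)/Z(t).$$

Since $\psi(1)=0$, (3.5) shows that the two terms with $y=z$ add up to $2^{k+1}(1-t)$. For $y\ne z$,
$$|\psi(y/z)|\ge\frac{|y-z|}{|y-z|+|y+z|}\ge\frac1{2+2|y|}.$$
The other terms of the double sum thus have total absolute value at most
$$2\sum_yK(y)\exp\{-2^{8|y|}(2+2|y|)^{-4}\}<\infty .$$
It follows that $|G_k(t)-2^{k+1}(1-t)/Z_k|\le C$.

The observed weighted score differs from $G_k(t)$, for all $t$, by at most $\sum_yK(y)|\hat\mu_k(y)-\mu_k(y)|$. Since $E|\hat\mu_k(y)-\mu_k(y)|\le\min\{2\mu_k(y),n_k^{-1/2}\}$, dominated convergence lets us choose $n_k\ge k$ so large that this bound has mean at most one.

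List the blocks in order. At $x=0$, use the weights of the last block completed by time $n$, say block $k=k(n)$, and give all other observations weight zero. Then $k\to\infty$, (3.3) holds with $\delta_n=1/k$, and
$$\sup_{t\in J}\big|L_n'(t)-2^{k+1}(1-t)/Z_k\big|=O_P(1).$$
The $Z_k$ are bounded. So for each $\varepsilon\in(0,1)$, with probability tending to one, $L_n'$ is positive on $(-2,1-\varepsilon]$ and negative on $[1+\varepsilon,2)$. This gives the assertions about the maximum and the roots.

To secure (3.3) at every other $x$ too, insert the terms of a dense sequence of design points between the blocks. Give them weight zero at $x=0$, and use nearest-neighbor weights elsewhere, with a number of neighbors that grows sufficiently slowly. □
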